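# An Offline Approximation Scheme for Bandwidth Costs under 95th-Percentile Contracts

Claude

*Autonomous unpublished manuscript*

Abstract— **Internet Service Providers (ISPs) commonly bill for the 95th percentile of the traffic on a link, leaving the busiest 5% of the time intervals free. When links have capacities, it is NP-hard to approximate the minimum bill within any factor. Adler, Sitaraman, and Venkataramani asked in 2006 for a workable notion of approximation for these contracts, and for algorithms that also account for performance. We address both questions in the offline setting. For every $\epsilon>0$, we give a deterministic algorithm that serves all traffic, respects all capacities, and pays at most the optimal cost, provided each percentile contract is granted $\lceil\epsilon M\rceil$ additional free intervals out of the $M$ in the billing period. It runs in time $F(\epsilon)N^{O(1/\epsilon)}$ on inputs of length $N$. Percentile tariffs may be any nondecreasing piecewise linear functions, and they may be mixed with average and maximum contracts that have convex piecewise linear tariffs. For this class of tariffs, the order of the exponent is optimal under the Exponential Time Hypothesis. Unless P = NP, for any fixed $\gamma>0$, granting only $M^{1-\gamma}$ additional intervals permits no constant-factor approximation, even with linear tariffs. The cost guarantee extends to the sum of bandwidth and latency costs for any number of client regions, if the number of server sites is fixed and average contracts are linear. With an unbounded number of sites, no such guarantee is possible in polynomial time unless P = NP.**

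## I. Introduction

A Content Delivery Network (CDN) or a multihomed enterprise buys bandwidth from many ISPs and decides, every few minutes, how much traffic to send through each. At the end of the month each ISP bills for the average (AVG), the maximum (MAX), or a percentile of the traffic it carried. A month has about 8640 five-minute intervals, and a 95th-percentile contract ignores the busiest 432 of them.

These free intervals are valuable because different ISPs can spend them at different times. A study of a commercial cloud provider reports savings of 11–50% per point of presence from traffic engineering tailored to such pricing [3]. However, the free intervals also make the optimization hard. The customer must choose a billed level for each ISP and, at the same time, choose which ISPs exceed their levels in each interval.

Adler, Sitaraman, and Venkataramani [1] solved the problem for AVG and MAX contracts. For percentile contracts, they showed that it is NP-complete even to decide whether a bill of zero is achievable, which rules out every multiplicative approximation of the cost. They asked how approximation should be defined for these contracts and whether it can be achieved. They also asked how to optimize cost together with performance.

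We propose to approximate the percentile and keep everything else exact. For example, we can find in polynomial time a routing whose bill at the 94.9th percentile is at most the best possible bill at the 95th.

### A. Prior Work

Besides the hardness result, [1] gives an optimal offline algorithm for AVG and MAX contracts, with or without a committed information rate (CIR), and optimal online algorithms in the absence of CIRs. Goldenberg et al. [2] solve the offline percentile problem when capacities never bind, and handle capacities heuristically. Later systems work uses a convex surrogate for the percentile [4] or integer programming [3]. Golubchik et al. [5] solve a different offline problem, in which the traffic of one connection may be delayed. We know of no earlier approximation scheme for percentile contracts with capacities.

Our reformulation of the problem resembles $k$-times bin packing [6], where every item must be placed in $k$ distinct bins. There the bins are identical and the item sizes are given. Here the bins differ, and the item sizes are decision variables that determine the cost. Guarantees that match the optimum after a small relaxation of a counting constraint are familiar from degree-bounded spanning trees [7] and from fair division with duplicated goods [8].

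We use four known ideas: matching to sorted blocks of items [9], linear grouping [10], sparsification by sampling [11], and counting the fractional variables at a vertex of a linear program [12].

### B. Our Contributions

In Section II, we give the approximation scheme for the model of [1], with any mix of percentile, AVG, and MAX contracts, with or without CIRs (Theorem 7). Percentile tariffs may also have flat fees and volume discounts.

The obstacle is that demands and capacities are exact and the optimal cost may be zero, so there is no apparent room to round any number. Our main structural result (Lemma 1) creates this room. After $O(1/\epsilon)$ ISPs are set aside, the additional free intervals yield a multiplicative slack for the remaining ISPs in all intervals simultaneously.

In Section III, we prove two lower bounds. Unless P = NP, granting $M^{1-\gamma}$ additional intervals does not allow a constant-factor approximation, even with identical linear tariffs (Theorem 8). Under the Exponential Time Hypothesis, the exponent $O(1/\epsilon)$ cannot be improved when flat fees are allowed (Theorem 9).

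In Section IV, we add client regions, server sites, and latency penalties. We obtain the same cost guarantee for any fixed number of sites, assuming linear AVG tariffs (Theorem 11). We then show that the problem becomes inapproximable when the number of sites is unrestricted (Theorem 12).

All our algorithms are offline. Their dependence on $\epsilon$ is too large for direct use in practice.

### C. Problem Description

*1) Network Contracts:* The billing period has $M$ intervals. The contract with ISP $j$ has three parameters.

**Type.** The billable traffic is the mean of the $M$ loads for an AVG contract and the largest load for a MAX contract. For a percentile contract with $k_j$ free intervals, it is the $(k_j+1)$-th largest load, or zero if $k_j\ge M$. A 95th-percentile contract has $k_j=M/20$. The indexing in [1] differs by one, and our algorithms accept arbitrary $k_j$.

**Capacity.** The load in each interval is at most $P_j$.

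**Tariff.** Billable traffic $x$ costs $f_j(x)$, where $f_j:[0,P_j]\to\mathbb R_{\ge0}$ is nondecreasing and piecewise linear. AVG and MAX tariffs are continuous and convex. This includes a unit cost with a CIR, $f_j(x)=C_j\max\{0,x-CIR_j\}$. Percentile tariffs may be nonconvex and may jump. Such a tariff is given by finitely many closed intervals, called *pieces*, that cover $[0,P_j]$ and each carry an affine function. The value $f_j(x)$ is the smallest value of a piece containing $x$.

*2) The Bandwidth Cost Minimization Problem:* We are given demands $b_1,\dots,b_M$. A *routing* consists of real loads $0\le y_t^j\le P_j$ with $\sum_j y_t^j=b_t$ for all $t$. We assume that a routing exists. All data are rational, and $N$ is the length of the input in bits.

Let $\mathrm{Cost}_\sigma(y)$ be the total bill of a routing $y$ when each $k_j$ is replaced by $k_j+\sigma$. The AVG and MAX contracts are unchanged. Let $C_{OPT}=\min_y \mathrm{Cost}_0(y)$. Given $0<\epsilon\le1$, our goal is a routing with

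$$\mathrm{Cost}_\sigma(y)\le C_{OPT},\qquad \sigma=\lceil\epsilon M\rceil .$$

Throughout, $F$ denotes a computable function that may differ between statements.

## II. The Offline Algorithm

We first restate the problem in terms of the capacity that is left unused. Let $J$ be the set of percentile ISPs and let $W=\sum_{j\in J}P_j$. A *plan* consists of *weights* $w_j\in[0,P_j]$ for $j\in J$ and sets $O_1,\dots,O_M\subseteq J$. The *threshold* of ISP $j$ is $P_j-w_j$, and the ISPs in $O_t$ are *throttled* in interval $t$. A routing *obeys* the plan if no throttled ISP exceeds its threshold.

Write $w(S)=\sum_{j\in S}w_j$. The *supply* of the plan in interval $t$ is $W-w(O_t)$, and its *price* is $\sum_{j\in J}f_j(P_j-w_j)$. The plan is *$\lambda$-valid* if every $j$ belongs to at least $M-k_j-\lambda$ of the sets $O_t$.

If a routing obeys a $\lambda$-valid plan, its percentile bills in $\mathrm{Cost}_\lambda$ sum to at most the price. Conversely, every routing obeys a $\lambda$-valid plan whose price equals this sum: take the billable traffic as the threshold, and throttle an ISP whenever its load is at most that value.

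Once the sets $O_t$ and one piece of each percentile tariff are fixed, the best weights and loads solve a linear program of size $N^{O(1)}$. Therefore $C_{OPT}$ is attained. By the standard bound on the size of a vertex, some optimal routing obeys a $0$-valid plan whose price equals its percentile bills and whose nonzero weights are at least $2^{-\beta}$. Here $\beta=N^{O(1)}$ is an integer that can be fixed in advance. We call this an *optimal plan*.

We use the parameters

$$s=\lceil\sigma/8\rceil,\qquad K=\lceil M/s\rceil\le\lceil 8/\epsilon\rceil,\qquad \delta=\frac1{K+1}.$$

Note that $8s-7\le\sigma\le M\le Ks$. A quantity is *bounded* if it is at most a computable function of $K$.

### A. The Structure of a Plan

To *release* ISP $j$ in interval $t$ is to delete it from $O_t$. Each release uses one additional free interval.

**Lemma 1:** For every plan there are a set $B\subseteq J$ with $|B|\le K$ and sets $S_t\subseteq O_t\cap B$ and $Q_t\subseteq O_t\setminus B$ such that:

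1. every ISP belongs to $O_t\setminus(S_t\cup Q_t)$ for at most $2s-1$ intervals $t$;
2. $w(Q_t)\le(1-\delta)r_t$ for every $t$, where $r_t=w(O_t)-w(S_t)$.

*Proof:* Order the ISPs by nonincreasing weight. We release ISPs in two passes.

In the first pass, all intervals start unmarked, and we process the ISPs in order. For ISP $j$, let $U$ be the set of unmarked intervals $t$ with $j\in O_t$. If $|U|\ge s$, put $j$ in $B$ and select any $s$ intervals of $U$. Otherwise select all of $U$. Release $j$ in the selected intervals and mark them. Every member of $B$ marks $s$ intervals, so $|B|\le M/s\le K$.

Let $S_t$ and $R_t$ be the remaining members of $O_t$ inside and outside $B$, respectively. Let $\mu_t$ be the largest weight in $R_t$, or zero if $R_t$ is empty. If $j\in R_t$, then $t$ was marked before $j$ was processed, since otherwise $j\notin B$ would have been released in $t$. The ISP that marked $t$ is therefore at least as heavy as $j$. It follows that

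$$r_t\ge w(R_t)+\mu_t. \tag{1}$$

In the second pass, list each $R_t$ in order and cut it into consecutive blocks of $K$ ISPs, of which only the last may be incomplete. Over all intervals, an ISP lies in at most $M\le Ks$ blocks. Hence any $\ell$ complete blocks contain at least $\ell/s$ distinct ISPs. By Hall's theorem, we can choose a representative of every complete block so that no ISP is chosen more than $s$ times. Release each representative in the interval of its block, and let $Q_t$ be what remains of $R_t$.

Let $e_t=w(R_t)-w(Q_t)$. Every block except the first follows a complete block, and it weighs at most $K$ times the representative of that block. The first block weighs at most $K\mu_t$. Thus $w(R_t)\le K(\mu_t+e_t)$, and (1) gives

$$r_t-w(Q_t)\ge\mu_t+e_t\ge \frac{w(R_t)}{K}\ge \frac{w(Q_t)}{K}.$$

This is the second claim. A member of $B$ is released $s$ times, and any other ISP at most $(s-1)+s$ times, which is the first claim. □

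Next we spend half of this slack to reduce the number of distinct sets. Let $q=2K^2(K+1)$. Put $p=s$ if $s\le Kq$ and $p=q$ otherwise, and let $\kappa=\lfloor s/p\rfloor$. In both cases $p$ is bounded.

**Lemma 2:** Let $Q_1,\dots,Q_s$ be sets of weight at most $(1-\delta)\rho$. There are subsets $A_1,\dots,A_p$ of their union, each of weight at most $(1-\delta/2)\rho$, such that every $j$ satisfies

$$\kappa\cdot|\{c:j\in A_c\}|\ \ge\ |\{t:j\in Q_t\}|-\frac{3(s-1)}{K}.$$

*Proof:* If $s\le Kq$, keep the given sets. Otherwise, let $x_j$ be the fraction of the given sets that contain $j$, so that $\sum_j w_jx_j\le\rho$. Sample $q$ of the sets independently and uniformly. Call $j$ *bad* if it lies in fewer than $q(x_j-1/K)$ samples.

By Chebyshev's inequality, $j$ is bad with probability at most $K^2x_j/q$. The expected total weight of the bad ISPs is therefore at most $K^2\rho/q=\delta\rho/2$. Fix an outcome that meets this bound, and add all bad ISPs to every sample. The resulting sets have weight at most $(1-\delta/2)\rho$.

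Every $j$ now lies in $n_j$ of these sets, where $q(x_j-1/K)\le n_j\le q$. Since $q<s/K$,

$$\kappa n_j\ge\Big(\frac sq-1\Big)n_j\ge sx_j-\frac sK-q\ge sx_j-\frac{2s}K.$$

Finally, $s>Kq\ge4$ implies $2s\le3(s-1)$. □

Sampling serves only to prove that these sets exist. The algorithm itself is deterministic.

### B. A Short List of Templates

The following subroutine converts slack in a few packing constraints into a solution with no loss in cost.

**Lemma 3:** Suppose each of several agents has an explicit list of options, and each option has a cost and a vector in $\mathbb Q_{\ge0}^m$. A *selection* picks one option per agent. Given $0<\eta<1$, there is an algorithm that either fails or returns a selection whose vectors sum to at most $1$ in every coordinate. If some selection of cost $z$ sums to at most $1-\eta$ in every coordinate, the algorithm returns a selection of cost at most $z$. Its running time is $F(m,\eta)$ times a polynomial in the input length.

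*Proof:* Discard options with an entry above $1$. Let $\theta=\eta/(4m)$. Call an option *large* if it has an entry above $\theta$, and *small* otherwise. A selection that sums to at most $1$ has at most $m/\theta$ large options. The *type* of a large option is its vector with all entries rounded up to multiples of $\eta\theta/(2m)$.

Enumerate the numbers $n_\tau$ of selected options of each type $\tau$, subject to $\sum_\tau n_\tau\le m/\theta$. For each choice, minimize cost over variables $x_o\ge0$, one per option, under these constraints:

- The variables of each agent sum to $1$.
- The variables of each type $\tau$ sum to $n_\tau$.
- In each coordinate, $\sum_\tau n_\tau\tau+\sum_{o\text{ small}}x_oa_o\le1-\eta/2$, where $a_o$ is the vector of $o$.

Rounding to types adds at most $\eta/2$ to each coordinate of the promised selection. That selection is therefore feasible for one of these programs.

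Take an optimal vertex. Suppose it has $\ell$ fractional variables for large options and $\ell'$ for small options. Their columns in the constraint matrix are linearly independent. An agent or type equation that contains a fractional variable contains at least two. These columns therefore meet at most $(\ell+\ell')/2$ agent rows, $\ell/2$ type rows, and $m$ other rows. Hence $\ell+\ell'\le(\ell+\ell')/2+\ell/2+m$, which gives $\ell'\le2m$.

Now fix the integral variables, drop the $m$ packing constraints, and optimize again. Each variable occurs in one agent equation and at most one type equation, so the system is totally unimodular. We obtain an integral solution of no greater cost. In every coordinate its vectors sum to at most $1-\eta/2+2m\theta=1$. Return the cheapest selection found. □

A *template* consists of a set $B\subseteq J$ with $|B|\le K$, weights $w_j$ for $j\in J\setminus B$, and a family of subsets of $J$ called *modes*. The empty set is always a mode. The weights on $B$ are left open.

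**Lemma 4:** In time $F(K)N^{O(K)}$ we can compute a list of templates, each with a bounded number of modes, that has the following property. Let $(w^*,O^*)$ be a $0$-valid plan whose nonzero weights are at least $2^{-\beta}$. Then some template in the list has modes $O_1,\dots,O_M$ such that, with $w_j=w_j^*$ for $j\in B$:

1. the plan $(w,O)$ is $(7s-6)$-valid;
2. its price is at most that of $(w^*,O^*)$;
3. $w(O_t)\le w^*(O_t^*)$ for every $t$.

*Proof:* We first construct the list. Let $g=\lfloor(M-s+1)/s\rfloor$. Then $1\le g\le K$ and

$$(g+1)s-1\le M\le gs+2s-2. \tag{2}$$

A *column* is a pair $(i,c)$ with $1\le i\le g$ and $1\le c\le p$. Let the grid $\Gamma$ consist of $0$ and the numbers $2^{-\beta}(1+\delta/8)^e$ for $e=0,1,\dots$, up to the first that is at least $W$. Its size is $K\cdot N^{O(1)}$.

Enumerate all sets $B$ of at most $K$ ISPs and all $(\hat\rho_1,\dots,\hat\rho_g)\in\Gamma^g$. For each choice, apply Lemma 3 with $\eta=\delta/4$, one coordinate per column, and one agent per ISP $j\in J\setminus B$. An option of $j$ is a pair $(x,I)$, where $x=\min\{P_j,\xi\}$ for some $\xi\in\Gamma$, and $I$ is a set of columns with

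$$\kappa|I|\ge M-k_j-(7s-6). \tag{3}$$

The option costs $f_j(P_j-x)$. Its vector has entry $x/\hat\rho_i$ at each $(i,c)\in I$ and zero elsewhere. We read $0/0$ as $0$, and discard options that would divide a positive number by zero.

If a selection is returned, let $w_j$ be the value $x$ selected for $j$. Let $D_{i,c}$ be the set of ISPs whose selected $I$ contains $(i,c)$, so that $w(D_{i,c})\le\hat\rho_i$. Add to the list the template whose modes are the sets $S$ and $S\cup D_{i,c}$, for all $S\subseteq B$ and all columns. It has at most $2^K(gp+1)$ modes. The total time is $F(K)N^{O(K)}$.

Now consider $(w^*,O^*)$. We show that one of the calls to Lemma 3 has a cheap selection with the required slack. Apply Lemma 1 to obtain $B$, $S_t$, $Q_t$, and $r_t$. For this analysis, number the intervals so that $r_1\le\dots\le r_M$, and put $\rho_i=r_{is}$. The sets $Q_{(i-1)s+1},\dots,Q_{is}$ have weight at most $(1-\delta)\rho_i$. Apply Lemma 2 to them to obtain $A_{i,1},\dots,A_{i,p}$.

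For $j\notin B$, let $I_j=\{(i,c):j\in A_{i,c}\}$. This ISP was throttled at least $M-k_j$ times. It loses at most $2s-1$ of these intervals in Lemma 1, at most $2s-2$ from omitting the intervals beyond $gs$, and at most $g\cdot3(s-1)/K\le 3s-3$ in Lemma 2. The total is $7s-6$, so $I_j$ satisfies (3).

Let $x_j$ be $w_j^*$ rounded up to $\Gamma$ and capped at $P_j$. Let $\hat\rho_i$ be $\rho_i$ rounded down to $\Gamma$. Each $\rho_i$ is a sum of weights, so it is zero or lies in $[2^{-\beta},W]$. Consequently

$$\sum_{j\in A_{i,c}}x_j\le(1+\delta/8)^2(1-\delta/2)\,\hat\rho_i\le(1-\delta/4)\,\hat\rho_i .$$

The options $(x_j,I_j)$ thus form a selection with the required slack. Since $x_j\ge w_j^*$, it costs at most $\sum_{j\notin B}f_j(P_j-w_j^*)$. By Lemma 3, this call produces a template that satisfies the second claim.

It remains to assign the modes of this template to intervals. By (2), the ranges $\{is,\dots,(i+1)s-1\}$ for $1\le i\le g$ are disjoint subsets of $\{1,\dots,M\}$. Within range $i$, give $\kappa$ intervals to each column $(i,c)$, and set $O_t=S_t\cup D_{i,c}$ in those intervals. In all other intervals set $O_t=S_t$.

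Every $t$ in range $i$ has $r_t\ge\rho_i\ge\hat\rho_i$. Hence $w(O_t)\le w^*(S_t)+r_t=w^*(O^*_t)$ in every interval, which is the third claim. The first claim follows from Lemma 1 for the ISPs in $B$ and from (3) for the others. □

### C. Routing the Traffic

Consider a family of $\Lambda$ modes that includes the empty set. A *quota vector* specifies how many intervals use each mode. The quotas must sum to $M$, and the quota of each nonempty mode must be a multiple of $\lceil s/\Lambda\rceil$. Since $M\le K\Lambda\lceil s/\Lambda\rceil$, there are at most $(K\Lambda+1)^\Lambda$ quota vectors. A quota vector is *admissible* if, for every $j$, the modes containing $j$ have total quota at least $M-k_j-\sigma$.

**Lemma 5:** Suppose all sets $O_t$ of a $(7s-6)$-valid plan belong to such a family. After some of them are replaced by the empty set, the multiplicities of the modes form an admissible quota vector.

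*Proof:* Round the multiplicity of each nonempty mode down to a multiple of $\lceil s/\Lambda\rceil$, and use the empty set in the vacated intervals. There are at most $\Lambda(\lceil s/\Lambda\rceil-1)\le s-1$ such intervals. The new plan is $(8s-7)$-valid, and $8s-7\le\sigma$. □

The next lemma shows that the largest supplies can be given to the largest demands. Number the intervals so that $b_1\ge\dots\ge b_M$.

**Lemma 6:** Suppose a routing obeys a plan, and rearrange the sets $O_t$ into any order of nonincreasing supply. Then some routing obeys the new plan and has no larger AVG or MAX bills.

*Proof:* It suffices to consider exchanging the sets of two intervals $t<t'$ whose supplies satisfy $Y_t\le Y_{t'}$. Let $z_t$ be the vector of loads on the AVG and MAX ISPs. Its entries sum to at least the deficit $b_t-Y_t$.

After the exchange, the deficits are $b_t-Y_{t'}$ and $b_{t'}-Y_t$. They lie between the two old deficits and have the same sum. Hence, for some $\alpha\in[0,1]$, they are covered by the loads $\alpha z_t+(1-\alpha)z_{t'}$ and $(1-\alpha)z_t+\alpha z_{t'}$. This replacement respects capacities, preserves every average, and increases no maximum. Removing any surplus load increases no bill. □

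**Theorem 7:** Consider any mix of percentile, AVG, and MAX contracts as in Section I-C, and any $0<\epsilon\le1$. A deterministic algorithm finds a routing $y$ with

$$\mathrm{Cost}_{\lceil\epsilon M\rceil}(y)\le C_{OPT}$$

in time $F(\epsilon)N^{O(1/\epsilon)}$.

*Proof:* Compute the list of Lemma 4. For each template, enumerate all admissible quota vectors, all orders of the modes, and all choices of one tariff piece for each ISP in $B$. For each combination, do the following.

1. Assign the modes to the intervals $1,\dots,M$ in the chosen order, with the chosen quotas.
2. Solve a linear program for the loads and the weights on $B$. The loads must form a routing that obeys the plan, and the thresholds on $B$ must lie in the chosen pieces. The objective is the price, evaluated on those pieces, plus the AVG and MAX bills.

Return the routing with the smallest objective value. There are $F(K)N^{O(K)}$ combinations, and $K=O(1/\epsilon)$.

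Every plan considered is $\sigma$-valid, so each objective value is at least $\mathrm{Cost}_\sigma$ of the corresponding routing. To see that some value is at most $C_{OPT}$, apply Lemmas 4 and 5 to an optimal plan. The price does not increase and no supply decreases, so the optimal AVG and MAX loads still suffice. By Lemma 6, we may then sort the modes by supply, keeping equal modes together. The result is a feasible solution of value at most $C_{OPT}$ to one of the linear programs. □

The theorem can also be used with the contracts as signed. If every $k_j\ge\sigma$, run the algorithm with $k_j-\sigma$ in place of $k_j$. The bill actually paid is then at most the optimal bill for contracts with $\sigma$ fewer free intervals.

## III. Lower Bounds

### A. Fewer Additional Intervals Do Not Suffice

Theorem 7 runs in polynomial time when $\sigma$ is any constant fraction of $M$. We show that a polynomially smaller $\sigma$ is not enough, even for the simplest tariffs.

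**Theorem 8:** Fix $0<\gamma<1$ and $c\ge1$, and let $\sigma=\lceil M^{1-\gamma}\rceil$. Unless P = NP, no polynomial-time algorithm always finds a routing with $\mathrm{Cost}_\sigma(y)\le c\cdot C_{OPT}$. This holds even if all contracts are 95th-percentile contracts with $f_j(x)=x$.

*Proof:* We reduce from Hitting Set. Let $E_1,\dots,E_\mu$ be nonempty subsets of $\{1,\dots,\nu\}$, where $\nu\ge2$, and let $\tau$ be the smallest size of a set that meets them all. Estimating $\tau$ within any constant factor is NP-hard [13]. We construct an instance with $C_{OPT}\le\tau$ in which every routing has $\mathrm{Cost}_\sigma\ge\tau$.

*The ISPs.* Let $X=3\nu\mu$ and $Z=\nu+1$. Each element $i$ has an ISP of *size* $a_i=2X+i$ and capacity $Za_i+1$. For each $i\in E_e$ there is a filler ISP $(e,i)$ of size $a_{e,i}=3X+2\nu e-i$ and capacity $Za_{e,i}$. Call $\{i,(e,i)\}$ a *pair of $e$*. Its total size is $u_e=5X+2\nu e$.

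No other set of ISPs has total size $u_e$. Indeed, $5X<u_e<6X$ forces the set to consist of one element $i'$ and one filler $(e',i)$. Then $i'-i=2\nu(e-e')$, so $e'=e$ and $i'=i$.

*The intervals.* Let $d_x$ be the number of pairs containing ISP $x$. Let $\Delta=\max_x d_x$ and $L=\sum_xa_x$. For an integer $T$ chosen below, create the following *active* intervals. The demand of each is $W$ minus its room.

| For each | Number of intervals | Nominal room | Room |
|---|---|---|---|
| set $e$ (*tight* intervals) | $T$ | $u_e$ | $Zu_e$ |
| set $e$ (*loose* intervals) | $(\lvert E_e\rvert-1)T$ | $u_e$ | $Zu_e+1$ |
| ISP $x$ | $(\Delta-d_x)T$ | $a_x$ | $Za_x+1$ |

A plan meets the demand of an active interval exactly when $w(O_t)$ is at most the room. The nominal rooms sum to $\Delta TL$. The number of active intervals is

$$M_0=T\Big(\Delta\nu+(\Delta-1)\sum_e|E_e|\Big)\ge2\Delta T.$$

Let $k=M_0-\Delta T\ge M_0/2$, and add intervals of zero demand until $M=20k$. Every ISP has $k$ free intervals. The ratio $M/T$ is polynomially bounded and independent of $T$. Choosing an integer $T>(2LM/T)^{1/\gamma}$ of polynomial size therefore ensures $T>\sigma L$.

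*Upper bound.* Give threshold $1$ to the elements of a smallest hitting set, and threshold $0$ to all other ISPs. In the tight intervals of $e$, throttle a pair of $e$ whose element is in the hitting set. Throttle each other pair of $e$ in $T$ loose intervals of $e$. Throttle each ISP $x$ alone in its own $(\Delta-d_x)T$ intervals, and throttle all ISPs in the added intervals of zero demand.

All demands can be met, and every ISP is throttled $\Delta T+M-M_0=M-k$ times. Hence $C_{OPT}\le\tau$.

*Lower bound.* Suppose a routing obeys a $\sigma$-valid plan whose thresholds $h_x$ sum to less than $\tau\le\nu$. In an active interval of nominal room $u$,

$$Z\,a(O_t)-\nu<w(O_t)\le Zu+1.$$

Since $Z=\nu+1$, this gives $a(O_t)\le u$. On the other hand, every ISP is throttled in at least $\Delta T-\sigma$ active intervals. The integers $a(O_t)$ over the active intervals therefore sum to at least $\Delta TL-\sigma L$. So at most $\sigma L<T$ of them fall short of the nominal room.

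For each $e$, some tight interval of $e$ thus has $a(O_t)=u_e$. Its throttled set is a pair $\{i,(e,i)\}$ of capacity $Zu_e+1$. Its room is $Zu_e$, so $h_i+h_{e,i}\ge1$. The elements found in this way form a hitting set, so at least $\tau$ of them are distinct. Pairs with distinct elements are disjoint, and therefore $\sum_xh_x\ge\tau$, a contradiction.

An algorithm as in the statement would thus yield a number between $\tau$ and $c\tau$. □

In particular, taking $\epsilon=1/M$ shows that the running time in Theorem 7 cannot be polynomial in both $N$ and $1/\epsilon$ unless P = NP.

### B. The Exponent Is the Best Possible

A *flat-fee* tariff charges nothing for zero billable traffic and a fixed amount otherwise.

**Theorem 9:** Under the Exponential Time Hypothesis, no algorithm achieves the cost guarantee of Theorem 7 in time $F(\epsilon)N^{o(1/\epsilon)}$. This holds even if all contracts are 95th-percentile contracts with flat-fee tariffs.

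*Proof:* In the $r$-SUM problem, we are given nonnegative integers $x_1,\dots,x_\nu$ and $T$, each of $O(r\log\nu)$ bits, with $\nu>r$. We must decide whether $r$ of the $x_j$ sum to $T$. The reduction of Pătraşcu and Williams [14] shows that, under the hypothesis, this cannot be done in time $F(r)\nu^{o(r)}$.

Let $X=1+T+\sum_jx_j$ and $u=rX+T$. ISP $j$ has capacity $P_j=X+x_j$ and flat fee $P_j$. A set of ISPs has total capacity $u$ exactly when it solves the $r$-SUM instance. Any $r+1$ ISPs have total capacity above $u$.

Let $M=20r$, so that $k_j=r$. There are $r$ intervals of demand $W$ and $19r$ intervals of demand $W-u$. Take $\epsilon=1/M$, so that $\sigma=1$.

If the $r$-SUM instance has a solution, use its ISPs only in the $r$ intervals of demand $W$. This shows that $C_{OPT}\le W-u$.

Conversely, suppose $\mathrm{Cost}_1(y)\le W-u$, and let $U$ be the set of ISPs that charge nothing. The capacity of $U$ is at least $u$. Every ISP is used in all intervals of demand $W$, so a member of $U$ is used in at most one other interval. Any $r+1$ or fewer members of $U$ are thus idle together in some interval of demand $W-u$, and their capacity is at most $u$. It follows that $|U|\le r$ and that $U$ has capacity exactly $u$.

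The guarantee of Theorem 7 therefore decides $r$-SUM, with $1/\epsilon=20r$ and $N=\nu^{O(1)}$. □

## IV. Extensions

We now add performance to the model. The ISPs are partitioned among $d$ *sites*, and a site may host any number of ISPs. There are any number of client *regions*, and region $i$ has demand $b_{it}$ in interval $t$. Serving one unit of this demand from site $a$ incurs a penalty $\ell_{iat}\in\mathbb Q_{\ge0}\cup\{\infty\}$. A finite penalty puts a price on latency or loss, and an infinite penalty forbids the assignment.

A routing splits each demand among its permitted sites, and splits each site's traffic among the ISPs there within their capacities. Both $\mathrm{Cost}_\sigma$ and $C_{OPT}$ now include the total penalty. We again assume that a routing exists. An optimal plan exists by the argument given in Section II.

### A. A Fixed Number of Sites

In this subsection AVG tariffs are linear, so an AVG ISP $j$ charges a fixed amount $c_j$ per unit of load in each interval.

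For $Y\in\mathbb R^d_{\ge0}$, suppose the percentile and MAX ISPs at site $a$ may together carry at most $Y_a$. Let $G_t(Y)$ be the least sum of penalties and AVG charges in interval $t$, or $\infty$ if the demand cannot be met. This function is nonincreasing in $Y$.

**Lemma 10:** In time $N^{O(d)}$ we can compute $2^d$ linear inequalities and a list of affine functions of $Y$ with the following property. For $Y\ge0$, the value $G_t(Y)$ is finite exactly when the inequalities hold, and it then equals the maximum of the affine functions.

*Proof:* By the max-flow min-cut theorem, the demand can be met exactly when one inequality holds for each set $A$ of sites. The total demand of the regions whose permitted sites all lie in $A$ must be at most $\sum_{a\in A}Y_a$ plus the AVG capacity in $A$.

In that case, linear programming duality applied to the site constraints gives

$$G_t(Y)=\max_{\pi\in\mathbb R^d_{\ge0}}\Big(\sum_{i:\,b_{it}>0} b_{it}\min_a(\ell_{iat}+\pi_a)-\sum_a\ \sum_{j\text{ AVG at }a}P_j\max\{0,\pi_a-c_j\}-\pi\cdot Y\Big).$$

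Consider the hyperplanes $\pi_a=0$, $\pi_a=c_j$, and $\ell_{iat}+\pi_a=\ell_{ia't}+\pi_{a'}$ for $a\ne a'$ with both penalties finite. They do not depend on $Y$. They divide the nonnegative orthant into pointed polyhedra, and the maximand is affine on each. The maximum is therefore attained at one of the $N^{O(d)}$ vertices of this arrangement. Each vertex gives one affine function of $Y$. □

With many regions, the intervals have no natural order, and Lemma 6 no longer applies. We instead enumerate the open weights and assign the modes by matching.

**Theorem 11:** Consider $d$ sites and any number of regions, with contracts as in Section I-C and linear AVG tariffs. For any $0<\epsilon\le1$, a deterministic algorithm finds a routing $y$ with $\mathrm{Cost}_{\lceil\epsilon M\rceil}(y)\le C_{OPT}$ in time $F(\epsilon,d)N^{O(d^2/\epsilon)}$.

*Proof:* Let $J_a$ be the set of percentile ISPs at site $a$, and $W_a$ their total capacity. Compute the list of Lemma 4 for each $J_a$. A *joint template* picks one template per site. Its set $B$ is the union of their sets $B$, and its modes are the unions of one mode from each site.

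Let $\Phi_a(H)$ be the least cost of thresholds for the MAX ISPs at site $a$ that sum to $H$. This function is convex and piecewise linear, and it is computed by merging the tariff segments in order of slope.

For a joint template, collect the open parameters in a vector

$$v=\big((w_j)_{j\in B},\,H_1,\dots,H_d\big).$$

It ranges over a box of dimension at most $d(K+1)$. Mode $O$ gives site $a$ the supply $Y^O_a(v)=H_a+W_a-w(O\cap J_a)$, which is affine in $v$. If interval $t$ uses mode $O_t$, define

$$V(v)=\sum_{j\in J}f_j(P_j-w_j)+\sum_a\Phi_a(H_a)+\sum_tG_t\big(Y^{O_t}(v)\big). \tag{4}$$

When the multiplicities of the modes are admissible and $V(v)$ is finite, solving each interval separately yields a routing with $\mathrm{Cost}_\sigma\le V(v)$.

Form an arrangement of hyperplanes in the space of $v$ as follows. Include a coordinate hyperplane for each endpoint of a piece of $f_j$, for $j\in B$, and of each $\Phi_a$. For every $t$ and every mode $O$, substitute $Y^O(v)$ into Lemma 10. Include the boundary of each inequality and the locus where any two of the affine functions agree, omitting equations that do not depend on $v$. Call the vertices of this arrangement that lie in the box *candidates*. There are $F(\epsilon,d)N^{O(d)}$ hyperplanes, and hence $F(\epsilon,d)N^{O(d^2K)}$ candidates.

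The algorithm enumerates all joint templates, admissible quota vectors, and candidates. For each combination, it minimizes (4) over the assignments of modes to intervals with the given quotas. This is a minimum-cost bipartite matching problem. It returns the routing of least value. The running time is as claimed.

To bound the cost, apply Lemma 4 at each site to an optimal plan, and then apply Lemma 5 to the joint modes. Fix the resulting assignment $O_1,\dots,O_M$. Let $v^*$ consist of the optimal weights on $B$ and, for each site, the sum of the peak loads of its MAX ISPs in the optimal routing. The price has not increased and no supply has decreased, so $V(v^*)\le C_{OPT}$.

Let $\Pi$ be the smallest closed face of the arrangement that contains $v^*$. It is a polytope inside the box. On $\Pi$, every $\Phi_a$ and every $G_t(Y^{O_t}(v))$ is finite and affine. For $j\in B$, the term $f_j(P_j-w_j)$ is bounded above on $\Pi$ by the affine piece that attains its value at $v^*$. Thus $V$ is bounded above on $\Pi$ by an affine function that equals $V$ at $v^*$. Some vertex $v$ of $\Pi$ therefore has $V(v)\le V(v^*)\le C_{OPT}$, and this vertex is a candidate. □

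### B. An Unbounded Number of Sites

Without a bound on $d$, the problem remains inapproximable even if all intervals but one are free.

**Theorem 12:** Fix any positive multiple $M$ of $20$, and let the number of sites be part of the input. Suppose all penalties are $0$ or $\infty$, and all contracts are 95th-percentile contracts with $f_j(x)=x$. It is NP-hard to distinguish the following cases:

1. $C_{OPT}=0$;
2. every routing has a positive bill, even if each ISP is granted $M-1$ free intervals.

*Proof:* Guruswami and Lee [15] prove that, for every $\gamma>0$, it is NP-hard to distinguish two kinds of $40$-uniform hypergraphs. In the first kind, the vertices have a $20$-coloring in which every edge contains every color. In the second kind, every set containing at least a $\gamma$ fraction of the vertices contains an edge. Take $\gamma=1/M$.

Make each vertex a site with one ISP, whose capacity is the number of edges. Make each edge a region with demand $1$ in every interval, permitted to use exactly the sites of its vertices.

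For a hypergraph of the first kind, let each color class serve all traffic during its own $M/20$ intervals. The bill is zero.

For a hypergraph of the second kind, the ISPs that are idle in a given interval contain no edge, so they form less than a $1/M$ fraction of all ISPs. Some ISP therefore has positive load in all $M$ intervals, and its bill is positive. □

## V. Concluding Remarks

In the model of [1], any constant relaxation of the percentile suffices to match the optimal offline cost in polynomial time. With linear AVG tariffs, the same holds for cost and performance together at a fixed number of sites.

Several questions remain. The factor $F(\epsilon)$ in Theorem 7 is doubly exponential in $1/\epsilon$, and a practical algorithm based on the slack of Lemma 1 would be valuable. Theorem 9 uses flat fees, so for linear tariffs a running time of $F(\epsilon)N^{O(1)}$ is not excluded. Theorem 11 does not cover AVG contracts with CIRs. Finally, Theorem 12 uses an arbitrary pattern of permitted sites, and the geographic structure of real latencies may allow guarantees for many sites.
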